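\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sharp Limits on Cause Attribution in Competing Weibull Models with Allocated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing accelerated failure time models divide a patient's hazard among $L$ unobserved causes, each driven by its own set of features, and report the shares as winning probabilities. We study how accurately these shares can be estimated in the competing Weibull model when every allocated effect has magnitude at least $\Delta$. We assume a fixed, known allocation with distinct feature sets, independent errors and censoring, a compact parameter space, and light-tailed covariates whose density is bounded below on some ball. For the least favourable allocation of $L\ge2$ causes, the minimax risk is of order $\min\{1,n^{-1/2}\Delta^{-L}\}$. Maximum likelihood meets this bound under every allocation, without knowing $\Delta$. Distinct feature sets thus reduce to $L$ the exponent $2L-1$ known for components that are merely separated. For three causes we solve every allocation: the exponent is $2$, $5/2$, $8/3$ or $3$, and it can be read off from the way the three sets overlap. The fractional values arise because a cause with stronger effects can conceal a transfer of hazard between two weaker causes. The law of the data remains estimable at rate $n^{-1/2}$ throughout, so accurate prediction does not imply accurate attribution.
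\end{abstract}

\begin{center}
\textbf{Keywords:} winning probability, feature allocation, minimax lower bound, poly-Weibull model
\end{center}

\section{Introduction}

When several disease mechanisms act on one patient, the failure time is recorded but the responsible mechanism often is not. \citet{Wang2025} address this with a competing accelerated failure time model. Each latent cause is a competing factor (CF) with its own set of features. These sets may overlap, provided that no two coincide. The share of the hazard due to a CF, called its winning probability, is then used to rank mechanisms and to stratify patients. Their theory gives asymptotic normality at a fixed parameter, assuming identifiability and a nonsingular Fisher information. It does not say how many patients are needed when covariate effects are weak, or how this number depends on the allocation of features.

Without covariates the Weibull version is the poly-Weibull model \citep{Berger1993}, whose components cannot be told apart when their shapes agree. The cost of nearly coincident components is well understood for finite mixtures \citep{Heinrich2018,Wu2020,Doss2023}, including mixtures of exponential lifetimes \citep{Kim2018}. The closest sharp result is that of \citet{Batenkov2021}. For an exponential sum with a cluster of $L$ nodes at separation $\Delta$, the error in the weights is the noise level multiplied by $\Delta^{-(2L-1)}$. In several dimensions the geometry of the cluster matters \citep{Diab2026}, and \citet{Li2024} obtains better conditioning bounds for known nodes covered by few hyperplanes. A separate literature studies maxima of linear regressions with Gaussian or sub-Gaussian noise \citep{Gaitonde2024,Zhou2026}. We know of no earlier minimax rates for unknown components confined to prescribed, distinct coordinate subspaces, which is the constraint that a feature allocation imposes.

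In this paper, we obtain such rates for the competing Weibull model. We work with a known allocation, independent errors and censoring, a compact parameter space and light-tailed continuous covariates, and we let every allocated effect have magnitude at least $\Delta$. The rates take the form $\min\{1,n^{-1/2}\Delta^{-\kappa}\}$, so that attribution to a small fixed accuracy takes of order $\Delta^{-2\kappa}$ patients.

We make three contributions. First, the largest exponent over all allocations of $L$ CFs is exactly $L$, and the smallest is $2$. The worst-case sample size is therefore $\Delta^{-2L}$, whereas the results for separated components suggest $\Delta^{-(4L-2)}$. Second, we find the exponent of every allocation of two or three CFs, which covers all the allocations used by \citet{Wang2025}. It is not always an integer. Third, maximum likelihood attains all these rates without knowledge of $\Delta$. As a by-product, the identifiability and information assumptions of \citet{Wang2025} are proved in our setting whenever the allocated effects are nonzero.

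Section~\ref{sec:model} sets out the model and Section~\ref{sec:results} states the results. Section~\ref{sec:example} works through two examples, Section~\ref{sec:app} examines the published allocations, and Section~\ref{sec:end} lists what remains open. Appendix A reduces the statistical problem to one about moments. Appendix B proves the stability inequalities behind the upper bounds. Appendix C constructs the hard instances and completes the proofs.

\section{Model Specification}\label{sec:model}

An \emph{allocation} consists of $L\ge2$ pairwise distinct, nonempty sets $A_1,\dots,A_L$ with union $\{1,\dots,p\}$. Given covariates $X\in\R^p$, the survival time satisfies
\[
\log\widetilde T=\min_{1\le l\le L}\bigl(\alpha_l+X^\top\beta_l+\sigma_l\epsilon_l\bigr),
\qquad \beta_{lj}=0\ \text{ for } j\notin A_l,
\]
where the $\epsilon_l$ are independent and $\PP(\epsilon_l>s)=\exp(-\e^s)$. We observe $n$ independent copies of $O=(Y,J,X)$. Here $Y=\log\min(\widetilde T,C)$ for an independent censoring time $C$, and $J$ is the indicator of $\widetilde T<C$. The vector $\theta$ of free parameters lies in
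\[
\Theta=\{\theta:\ |\alpha_l|\le M,\ |\beta_{lj}|\le M,\ M^{-1}\le\sigma_l\le M\},
\]
and the true parameter is assumed to lie in
\[
\Theta_\Delta=\{\theta\in\Theta:\ |\beta_{lj}|\ge\Delta\ \text{ for all $l$ and all $j\in A_l$}\}.
\]

Write $\xi=(\log t,x)$ for a time and a covariate profile. On the logarithmic time scale, the hazard of CF $l$ is
\begin{equation}\label{eq:hazard}
\lambda_l(\xi)=w_l\e^{v_l\cdot\xi},\qquad
w_l=\sigma_l^{-1}\e^{-\alpha_l/\sigma_l},\qquad v_l=\sigma_l^{-1}(1,-\beta_l).
\end{equation}
The total hazard is $\lambda=\sum_l\lambda_l$, and the winning probability of CF $l$ is $\eta_l(\xi;\theta)=\lambda_l(\xi)/\lambda(\xi)$.

We say that CF $l$ \emph{omits} feature $j$ if $j\notin A_l$. A feature is \emph{private} to CF $l$ if all the other CFs omit it. More generally, a \emph{key} of CF $l$ is a subset of $A_l$ contained in no other $A_k$; the term is borrowed from the theory of teaching \citep{Shinohara1991}.

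\section{Estimation and Attribution}\label{sec:results}

\subsection{Estimator and Minimax Risk}

Let $\widehat\theta\in\Theta$ be any estimator whose log-likelihood is within a fixed constant $K_0$ of the maximum over $\Theta$. This includes the maximum likelihood estimator. It also includes the global maximiser of the penalised likelihood of \citet{Wang2025} with fixed tuning parameters, since their penalty is bounded on $\Theta$. Neither estimator uses $\Delta$.

Fix a nonempty bounded set $\mathcal D\subset\R^{p+1}$, which may consist of a single time and profile. Define
\[
\mathcal R_n(\Delta)=\inf_{\widetilde\eta}\ \sup_{\theta\in\Theta_\Delta}
\E_\theta\sup_{\xi\in\mathcal D}\max_l|\widetilde\eta_l(\xi)-\eta_l(\xi;\theta)|,
\qquad
r_n(\kappa)=\min\Bigl\{1,\frac1{\sqrt n\,\Delta^\kappa}\Bigr\},
\]
where the infimum is over all estimators. An allocation has \emph{exponent at least} $\kappa$ if $\mathcal R_n(\Delta)\gtrsim r_n(\kappa)$. It has \emph{exponent at most} $\kappa$ if
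\[
\sup_{\theta\in\Theta_\Delta}\E_\theta|\widehat\theta-\theta|\lesssim r_n(\kappa).
\]
Both inequalities must hold for all $n\ge1$ and all sufficiently small $\Delta$, with constants independent of $n$ and $\Delta$. When both hold, the allocation has \emph{exponent} $\kappa$. Since $\eta$ is Lipschitz in $\theta$ uniformly on $\mathcal D$, we then have $\mathcal R_n(\Delta)\asymp r_n(\kappa)$, and $\eta(\cdot\,;\widehat\theta)$ is minimax rate optimal.

\subsection{Theoretical Results}

The results use conditions R1--R4 of Appendix A.1. These ask that $M$ be large enough, that errors, covariates and censoring be independent, that $X$ have all exponential moments, and that $X$ have a density bounded below on some ball. The lower bounds do not need the density condition R4, and they remain valid when all the $\sigma_l$ are known to equal $1$.

\begin{theorem}[Extreme allocations]\label{thm:extreme}
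Under R1--R4, every allocation of $L$ CFs has exponent at least $2$ and at most $L$. The exponent is $L$ if no feature is omitted by more than one CF. It is $2$ if at most one CF lacks a private feature.
\end{theorem}

Thus two CFs always give exponent $2$, and the sets $A_l=\{1,\dots,L\}\setminus\{l\}$ give exponent $L$. The main difficulty in the upper bound is that the sets may be nested. If $A_l\subset A_k$, every polynomial that vanishes on the coefficient space of CF $k$ also vanishes on that of CF $l$, so a covering by coordinate hyperplanes cannot isolate CF $l$.

\begin{theorem}[Intermediate allocations]\label{thm:middle}
Under R1--R4, the following hold.
\begin{enumerate}
\item[(i)] If all CFs, with at most one exception, have a key of size at most $q$, then the exponent is at most $q+1$.
\item[(ii)] Suppose that, among some $m\ge2$ of the CFs, each feature used by any of them is omitted by at most $b$ of them, where $1\le b\le m-1$. Then the exponent is at least $1+\lceil(m-1)/b\rceil$. For $m=L$, equality holds if each $b$-element set of CFs is exactly the set of CFs omitting some feature.
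\item[(iii)] If $L\ge3$ and at most two CFs lack a private feature, then the exponent is at most $4-4/L$. Equality holds for $A_1=\{1\}$, $A_2=\{1,2\}$ and $A_k=\{1,2,k\}$, $3\le k\le L$.
\item[(iv)] Under the hypothesis of (iii), and for fixed $K$, the risk of $\widehat\theta$ is $\lesssim r_n(2)$ on the part of $\Theta_\Delta$ where all $|\beta_{lj}|\le K\Delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[All allocations of three CFs]\label{thm:three}
Under R1--R4, every allocation with $L=3$ has an exponent, given by the following table.
\begin{center}\upshape
\begin{tabular}{llcc}
\toprule
CFs with a private feature & The other two sets & Exponent & Sample size\\
\midrule
two or three & & $2$ & $\Delta^{-4}$\\
exactly one & not nested & $5/2$ & $\Delta^{-5}$\\
exactly one & nested & $8/3$ & $\Delta^{-16/3}$\\
none & & $3$ & $\Delta^{-6}$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

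Let $P_\theta$ be the law of $O$, let $\mathcal I(\theta)$ be its Fisher information, and let $H$ denote the Hellinger distance.

\begin{corollary}\label{cor:info}
Assume R1--R4. For every allocation, each $\theta\in\Theta_\Delta$ is identifiable within $\Theta$, and the least eigenvalue of $\mathcal I(\theta)$ is $\gtrsim\Delta^{2L}$. Whenever the theorems above determine the exponent $\kappa$, the infimum of this eigenvalue over $\Theta_\Delta$ is of order $\Delta^{2\kappa}$. In contrast, $\sup_{\theta\in\Theta}\E_\theta H(P_{\widehat\theta},P_\theta)\lesssim n^{-1/2}$ for every allocation.
\end{corollary}

\section{Worked Examples}\label{sec:example}

Take $A_l=\{1,2,3\}\setminus\{l\}$ and $\sigma_l=1$, and put
\[
z_1=\Delta(0,-1,-2),\qquad z_2=\Delta(1,0,-1),\qquad z_3=\Delta(2,1,0).
\]
Consider the two time-constant hazards
\begin{align*}
h(t\mid x)&=0.1\,\e^{2z_1\cdot x}+0.8\,\e^{z_2\cdot x}+0.1\,\e^{2z_3\cdot x},\\
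h^*(t\mid x)&=0.4\,\e^{z_1\cdot x}+0.2\,\e^{2z_2\cdot x}+0.4\,\e^{z_3\cdot x}.
\end{align*}
For small $\Delta$, CF2 causes about $80\%$ of the failures under $h$. Under $h^*$ it causes about $20\%$ and is the least important CF. Since $z_1+z_3=2z_2$, the two hazards agree through second order in $x$, and Lemma~\ref{lem:lik} puts their Hellinger distance at $O(\Delta^3)$. No test can separate them when $n=o(\Delta^{-6})$.

The exponent $8/3$ has a different origin, which we describe informally for $A_l=\{1,\dots,l\}$. Suppose that CF1 and CF2 have effects of order $\Delta$. Moving a share $\tau$ of the hazard between them leaves a discrepancy $\tau\Delta^2$ in the coefficient of $x_2^2$. If CF3 has a larger effect $S$ on feature 2, it can absorb this discrepancy by changing that effect by $\tau\Delta^2/S$. A fourth-order term of size $\tau\Delta^2S^2$ remains, and the private feature of CF3 exposes an interaction of size $\tau\Delta^3/S$. Both equal $\tau\Delta^{8/3}$ when $S=\Delta^{1/3}$. Theorem~\ref{thm:middle}(iv) confirms that effects much larger than $\Delta$ are needed for this concealment.

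\section{Applications to Published Allocations}\label{sec:app}

The exponents of the allocations in \citet{Wang2025} can be read from their coefficient tables. In their first two simulation examples, and in the sepsis, lung adenocarcinoma and breast cancer studies, at least two of the three CFs have a private feature. The hepatocellular carcinoma study has two CFs. All these allocations have the best possible exponent, $2$.

The Alzheimer's disease study differs. Only CF1 has private features. CF2 contains the functional activities score and CF3 does not, while CF3 contains the middle temporal volume and CF2 does not. The exponent is therefore $5/2$. If the functional activities score were known to act through CF2 alone, it would fall to $2$.

These are worst-case statements about the allocations, and they do not assess the fitted coefficients. The real data sets also contain binary covariates. Our lower bounds cover such covariates, but our upper bounds do not.

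\section{Concluding Remarks}\label{sec:end}

In the competing Weibull model, the allocation of features governs how the sample size for cause attribution grows as effects weaken. Under R1--R4, requiring distinct feature sets limits this growth to $\Delta^{-2L}$, and no estimator does better over all allocations. Private features for all but one CF reduce it to $\Delta^{-4}$, which no allocation improves.

For $L\ge4$ we have found the extreme exponents and those of several families. We have not shown that every allocation then has an exponent, or how to compute it. Our constants depend on $L$ and $p$, and we make no claim that the EM algorithm finds $\widehat\theta$. The competing log-normal model lacks the form in Eq.~\eqref{eq:hazard} and needs a separate analysis.

\begin{thebibliography}{99}
\bibitem[Batenkov et~al.(2021)]{Batenkov2021} Batenkov, D., Goldman, G., and Yomdin, Y. (2021). Super-resolution of near-colliding point sources. \emph{Information and Inference}, 10:515--572.
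\bibitem[Berger and Sun(1993)]{Berger1993} Berger, J.~O. and Sun, D. (1993). Bayesian analysis for the poly-Weibull distribution. \emph{Journal of the American Statistical Association}, 88:1412--1418.
\bibitem[Chung and Yao(1977)]{Chung1977} Chung, K.~C. and Yao, T.~H. (1977). On lattices admitting unique Lagrange interpolations. \emph{SIAM Journal on Numerical Analysis}, 14:735--743.
\bibitem[Diab and Batenkov(2026)]{Diab2026} Diab, N. and Batenkov, D. (2026). Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem. arXiv:2610.24670.
\bibitem[Doss et~al.(2023)]{Doss2023} Doss, N., Wu, Y., Yang, P., and Zhou, H.~H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics}, 51:62--95.
\bibitem[Gaitonde and Mossel(2024)]{Gaitonde2024} Gaitonde, J. and Mossel, E. (2024). Sample-efficient linear regression with self-selection bias. arXiv:2402.14229.
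\bibitem[Heinrich and Kahn(2018)]{Heinrich2018} Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics}, 46:2844--2870.
\bibitem[Kim et~al.(2018)]{Kim2018} Kim, Y., Koehler, F., Moitra, A., Mossel, E., and Ramnarayan, G. (2018). How many subpopulations is too many? Exponential lower bounds for inferring population histories. arXiv:1811.03177.
\bibitem[Li(2024)]{Li2024} Li, W. (2024). Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313.
\bibitem[Shinohara and Miyano(1991)]{Shinohara1991} Shinohara, A. and Miyano, S. (1991). Teachability in computational learning. \emph{New Generation Computing}, 8:337--347.
\bibitem[van~der Vaart and Wellner(1996)]{vdVW1996} van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
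\bibitem[Wang et~al.(2025)]{Wang2025} Wang, K., Mu, Y., Zhang, S., Zhang, Z., and Ling, C. (2025). Competing accelerated failure time models for multiple concurrent failure mechanisms. arXiv:2503.09310.
\bibitem[Wu and Yang(2020)]{Wu2020} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48:1981--2007.
\bibitem[Zhou(2026)]{Zhou2026} Zhou, F. (2026). Linear regression with self-selection bias in polynomial time. arXiv:2611.17228.
\end{thebibliography}

\section*{Appendix A}

We state the conditions in A.1 and compare likelihoods with moments in A.2.

\subsection*{A.1 Regularity Conditions}

\begin{enumerate}
\item[R1.] $M\ge M_0$, where $M_0$ depends only on the allocation and on $\mathcal D$.
\item[R2.] The errors $\epsilon_1,\dots,\epsilon_L$, the covariate vector $X$ and the censoring time $C\in(0,\infty]$ are mutually independent. The laws of $X$ and $C$ are fixed.
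\item[R3.] $\E\,\e^{a|X|}<\infty$ for every $a>0$.
\item[R4.] $X$ has a Lebesgue density that is bounded away from zero on some ball.
\end{enumerate}

Condition R1 only ensures that $\Theta$ contains the instances of Appendix C. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$, and those written $K$, may depend on the allocation, $M$, $\mathcal D$, $K_0$ and the laws of $X$ and $C$. They never depend on $n$, $\Delta$ or $\theta$. We take $\Delta\le1$. We write $a\ll b$ when $a/b$ is below a sufficiently small constant of the same kind.

\subsection*{A.2 From Likelihoods to Moments}

Let $\delta_v$ be the unit mass at $v$. For a finitely supported signed measure $\nu$, write $\nu(f)=\int f\dd\nu$. Let $\norm\nu_d$ be the largest value of $|\nu(f)|$ over monomials $f$ of total degree at most $d$, and put $\norm\nu=\norm\nu_{2L-1}$. By Eq.~\eqref{eq:hazard}, the total hazard is the transform of a measure in the variable $u=(u_0,\dots,u_p)$:
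\[
\lambda(\xi)=\mu_\theta(\e^{u\cdot\xi}),\qquad \mu_\theta=\sum_lw_l\delta_{v_l}.
\]
Define $\rho(\theta,\theta')=\norm{\mu_{\theta'}-\mu_\theta}$. The use of Newton interpolation and of local entropy in moment coordinates below follows \citet{Wu2020} and \citet{Doss2023}.

\begin{lemma}\label{lem:mom}
Let $\nu$ have at most $2L$ atoms, lying in a fixed bounded subset of $\R^{p+1}$, and put $\widehat\nu(\xi)=\nu(\e^{u\cdot\xi})$.
\begin{enumerate}
\item[(i)] For $\xi\in\mathbb C^{p+1}$, we have $|\widehat\nu(\xi)|\lesssim(1+|\xi|)^{2L-1}\norm\nu\max_v|\e^{v\cdot\xi}|$, where $v$ runs over the atoms.
\item[(ii)] For real $\xi$ in a fixed bounded set, $\norm{\e^{u\cdot\xi}\nu}\lesssim\norm\nu$.
\item[(iii)] For a fixed nonempty open set $U\subset\R^{p+1}$, $\norm\nu\lesssim\int_U|\widehat\nu|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_0,\dots,z_{N-1}$ be the atoms and put $s_i=z_i\cdot\xi$. At every atom, Newton's interpolation formula gives
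\[
\e^{u\cdot\xi}=\sum_{k<N}\exp[s_0,\dots,s_k]\prod_{i<k}\{(u-z_i)\cdot\xi\}.
\]
By the Hermite--Genocchi formula, the divided difference $\exp[s_0,\dots,s_k]$ is $1/k!$ times an average of $\exp$ over the convex hull of $s_0,\dots,s_k$. The product is a polynomial in $u$ of degree at most $k\le2L-1$, with coefficients $O(|\xi|^k)$. This proves (i).

The moments of $\e^{u\cdot\xi}\nu$ are derivatives of the entire function $\widehat\nu$ at $\xi$. Hence (ii) follows from (i) and Cauchy's estimates.

If (iii) fails, there are measures $\nu_k$ with $\norm{\nu_k}=1$ and $\int_U|\widehat\nu_k|\to0$. By (i) and Montel's theorem, a subsequence of $\widehat\nu_k$ converges locally uniformly to an entire function. The limit vanishes on $U$, and so everywhere. Yet one of its derivatives at $0$ has modulus $1$, a contradiction.
\end{proof}

With respect to a measure not depending on $\theta$, the law $P_\theta$ has density $\e^{\ell_\theta}$, where
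\[
\ell_\theta(O)=J\log\lambda(Y,X)-\Lambda(Y,X),\qquad \Lambda(y,x)=\int_{-\infty}^y\lambda(s,x)\dd s .
\]

\begin{lemma}\label{lem:lik}
Under R2 and R3, there is a function $F(O)$ with $\sup_\Theta\E_\theta F^2<\infty$ such that, for all $\theta,\theta'\in\Theta$,
\[
|\ell_{\theta'}-\ell_\theta|\le F\rho(\theta,\theta'),\qquad H(P_\theta,P_{\theta'})\lesssim\rho(\theta,\theta').
\]
Under R4 as well, the total variation distance satisfies $\TV(P_\theta,P_{\theta'})\gtrsim\rho(\theta,\theta')$.
\end{lemma}

\begin{proof}
Primes refer to $\theta'$, and $\rho=\rho(\theta,\theta')$. The weights $w_l$ are bounded below on $\Theta$, so Lemma~\ref{lem:mom}(i) gives
\begin{equation}\label{eq:ratio}
|\lambda'-\lambda|\lesssim(1+|\xi|)^{2L-1}\rho\max(\lambda,\lambda').
\end{equation}
The quantity $r=|\log(\lambda'/\lambda)|$ is $\lesssim1+|\xi|$. Since $r\le(1+r)(1-\e^{-r})$ and $1-\e^{-r}=|\lambda'-\lambda|/\max(\lambda,\lambda')$, we get $r\lesssim(1+|\xi|)^{2L}\rho$. Next, $\lambda(s,x)\lesssim\e^{K|x|}\max(\e^{s/M},\e^{Ms})$. Integrating Eq.~\eqref{eq:ratio} therefore gives $|\Lambda'-\Lambda|\lesssim\e^{K(|x|+y_+)}\rho$. We may thus take
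\[
F=K\bigl\{J(1+|Y|+|X|)^{2L}+\e^{K(|X|+Y_+)}\bigr\}.
\]
We have $Y_+\lesssim1+|X|+(\epsilon_1)_+$, and $\e^{\epsilon_1}$ is standard exponential. When $J=1$ we also have $|Y|\lesssim1+|X|+\max_l|\epsilon_l|$. So R3 bounds $\E_\theta F^2$ uniformly. The Hellinger bound follows from $(\e^{\ell'/2}-\e^{\ell/2})^2\le\frac14(\ell'-\ell)^2(\e^{\ell}+\e^{\ell'})$.

Now let $B$ be the ball in R4. Choose $y_0$ with $\PP(\log C>y_0)>0$, and put $U=(y_0-1,y_0)\times B$ and $S=\e^{-\Lambda}$. The densities of the uncensored observations give $\int_U|\lambda'S'-\lambda S|\lesssim\TV$. The identity $P_\theta(Y>y\mid X=x)=S(y,x)\PP(\log C>y)$ gives $\int_U|S'-S|\lesssim\TV$. On $U$, the function $S$ is bounded below and $\lambda'$ is bounded above. Hence $\int_U|\lambda'-\lambda|\lesssim\TV$, and Lemma~\ref{lem:mom}(iii) applies.
\end{proof}

\begin{lemma}\label{lem:mle}
Under R2--R4, $\sup_{\theta\in\Theta}\E_\theta\,\rho(\theta,\widehat\theta)\lesssim n^{-1/2}$.
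\end{lemma}

\begin{proof}
By Pinsker's inequality and Lemma~\ref{lem:lik}, $\E_\theta(\ell_\theta-\ell_{\theta'})\gtrsim\rho(\theta,\theta')^2$. Let $\PP_n$ be the empirical measure and put
\[
Z(r)=\sup\bigl\{|(\PP_n-P_\theta)(\ell_{\theta'}-\ell_\theta)|:\ \rho(\theta,\theta')\le r\bigr\}.
\]
In moment coordinates, the index set lies in a cube of side $2r$ and of fixed dimension. It can therefore be covered by $(K/s)^K$ balls of $\rho$-radius $sr$, for $0<s\le1$. Given the data, the symmetrised process has sub-Gaussian increments for the semimetric $(\PP_nF^2/n)^{1/2}\rho$. Symmetrisation and Dudley's entropy bound in the $\psi_2$ norm \citep[Lemma 2.3.1 and Corollary 2.2.5]{vdVW1996} give
\[
\E_\theta Z(r)^2\lesssim\frac{r^2\E_\theta F^2}{n}\Bigl(\int_0^1\sqrt{\log(K/s)}\dd s\Bigr)^2\lesssim\frac{r^2}n.
\]
Let $r=2^jn^{-1/2}$, with $j$ larger than a suitable constant. If $r/2<\rho(\theta,\widehat\theta)\le r$, then $\PP_n(\ell_{\widehat\theta}-\ell_\theta)\ge-K_0/n$ forces $Z(r)\gtrsim r^2$. By Markov's inequality this has probability $\lesssim4^{-j}$. Summing $2^j4^{-j}n^{-1/2}$ over $j$ completes the proof.
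\end{proof}

\section*{Appendix B}

Here we bound parameter errors by moment errors. We set up the argument in B.1, treat arbitrary allocations in B.2, and obtain the fractional exponents in B.3.

\subsection*{B.1 Systems and Keys}

A \emph{system} on a collection of CFs is a signed measure $\nu=\sum_l\nu_l$, with $\nu_l=c_l'\delta_{v_l'}-c_l\delta_{v_l}$. Its points lie in a fixed bounded subset of $\R^{p+1}$, its weights are real, and for features $1\le j\le p$ we require
\[
|c_l|\ge1,\qquad v_{lj}=v_{lj}'=0\ \ (j\notin A_l),\qquad |v_{lj}|\ge\Delta\ \ (j\in A_l).
\]
No lower bound is placed on the primed quantities. Put $a_l=c_l'-c_l$ and $b_l=c_l(v_l'-v_l)$, so that $|v_l'-v_l|\le|b_l|$. Since $\nu_l(f)=a_lf(v_l')+c_l\{f(v_l')-f(v_l)\}$,
\begin{equation}\label{eq:piece}
|\nu_l(f)|\le|a_l|\,|f(v_l')|+|b_l|\sup_{[v_l,v_l']}|\nabla f|.
\end{equation}
Call an allocation \emph{$\kappa$-stable} if every system with $\norm\nu\ll\Delta^\kappa$ satisfies $\max_l|a_l|\lesssim\norm\nu\Delta^{-\kappa}$.

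\begin{lemma}\label{lem:reduce}
If the allocation is $\kappa$-stable, then
\begin{equation}\label{eq:inverse}
|\theta'-\theta|\lesssim\Delta^{-\kappa}\rho(\theta,\theta')\qquad(\theta\in\Theta_\Delta,\ \theta'\in\Theta),
\end{equation}
and under R2--R4 its exponent is at most $\kappa$.
\end{lemma}

\begin{proof}
As $\Theta$ is bounded, we may assume $\rho(\theta,\theta')\ll\Delta^\kappa$. Let $\xi$ be zero or a coordinate unit vector. For large $K$, the measure $K\e^{u\cdot\xi}(\mu_{\theta'}-\mu_\theta)$ is a system with $\Delta/M$ in place of $\Delta$. Its norm is $\lesssim\rho(\theta,\theta')$ by Lemma~\ref{lem:mom}(ii), and $a_l=K\{\lambda_l'(\xi)-\lambda_l(\xi)\}$. The $p+2$ values $\lambda_l(\xi)$ are bounded away from zero and infinity, and they determine $(\alpha_l,\beta_l,\sigma_l)$ in a Lipschitz manner. This proves Eq.~\eqref{eq:inverse}. Lemma~\ref{lem:mle} and the boundedness of $\Theta$ give the last claim.
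\end{proof}

Our basic operation is multiplication by a feature. The measure $\widetilde\nu=(u_j/\Delta)\nu$ is a system on the CFs that contain $j$, and $\norm{\widetilde\nu}_{d-1}\le\norm\nu_d/\Delta$. For these CFs, $\widetilde b_l=v_{lj}b_l/\Delta$ and $\widetilde a_l=(a_lv_{lj}'+b_{lj})/\Delta$. If $|\widetilde b_l|\le\Delta/2$, then $|v_l'-v_l|\le|b_l|\le|\widetilde b_l|$ gives $|v_{lj}'|\ge\Delta/2$. In that case
\begin{equation}\label{eq:undo}
|b_l|\le|\widetilde b_l|,\qquad |a_l|\le2|\widetilde a_l|+2|\widetilde b_l|/\Delta.
\end{equation}
The next lemma isolates one CF by a product of linear forms, as in \citet{Chung1977} and \citet{Li2024}.

\begin{lemma}\label{lem:key}
Let $\nu$ be a system and $\rho=\norm\nu$. If CF $l$ has a key of size at most $q$ and $\rho\ll\Delta^{q+1}$, then $|a_l|\lesssim\rho\Delta^{-q-1}$ and $|b_l|\lesssim\rho\Delta^{-q}$.
\end{lemma}

\begin{proof}
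A minimal key has at most $L-1$ elements, so we may assume that the key has size $q\le L-1$. Multiplying by each of its features leaves a system $\widetilde\nu$ on CF $l$ alone, with $\norm{\widetilde\nu}_1\le\rho\Delta^{-q}$. Both $\widetilde a_l=\widetilde\nu(1)$ and $\widetilde b_{li}=\widetilde\nu(u_i-v_{li}')$ are then $O(\rho\Delta^{-q})$. Apply Eq.~\eqref{eq:undo} $q$ times.
\end{proof}

\subsection*{B.2 Arbitrary Allocations}

\begin{lemma}\label{lem:general}
Let $\nu$ be a system on $m\ge1$ CFs with distinct feature sets, and let $\rho=\norm\nu_m\ll\Delta^m$. Then, for every $l$,
\[
|a_l|\lesssim\rho\Delta^{-m},\qquad |b_l|\lesssim\rho\Delta^{1-m}.
\]
In particular, every allocation is $L$-stable.
\end{lemma}

\begin{proof}
We use strong induction on $m$; the argument includes the case $m=1$.

\emph{Step 1: omitted features.} Suppose that CF $k$ has a feature omitted by at least $d\ge1$ of the $m$ CFs. Multiply by that feature, apply the induction hypothesis to the at most $m-d$ remaining CFs, and use Eq.~\eqref{eq:undo}. This gives
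\begin{equation}\label{eq:omit}
|a_k|\lesssim\rho\Delta^{d-m-1},\qquad |b_k|\lesssim\rho\Delta^{d-m},\qquad |v_k'-v_k|\le\Delta/2.
\end{equation}
If no feature set is contained in all the others, this applies to every CF with $d=1$, and we are done.

\emph{Step 2: the initial chain.} Otherwise, call the least set $A_0$ and remove it. If the remaining sets have a least member, call it $A_1$ and remove it. Continue for as long as possible, obtaining $A_0\subsetneq\dots\subsetneq A_{N-1}$ with $1\le N\le m$.

For $1\le k<N$, a feature in $A_k\setminus A_{k-1}$ shows that Eq.~\eqref{eq:omit} holds with $d=k$. If CF $k$ is outside the chain, then $A_k\not\subset A_{k'}$ for some other CF $k'$ outside the chain. A feature in $A_k\setminus A_{k'}$ is omitted by CF $k'$ and by the whole chain, so Eq.~\eqref{eq:omit} holds with $d=N+1$. All CFs other than CF $0$ are therefore settled, and so is $a_0=\nu(1)-\sum_{k\ne0}a_k$. Only $b_0$ remains.

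\emph{Step 3: a test polynomial.} Fix a coordinate $i\in\{0,\dots,p\}$ and put
\[
s(u)=u_i-v_{0i}',\qquad s_*=s(v_0),\qquad s_k=s(v_k')\ \ (k\ne0),\qquad B=\max(\Delta,|s_*|).
\]
Then $|s_*|\le|c_0s_*|=|b_{0i}|$. Let $r\in\{0,\dots,N-1\}$ be the largest index with
\[
2B\le|s_1|\le|s_2|\le\dots\le|s_r|,
\]
the condition being empty for $r=0$. Define $f=s\prod_{k=1}^r(1-s/s_k)$. It has degree at most $m$ and coefficients $O(\Delta^{-r})$, so $|\nu(f)|\lesssim\rho\Delta^{1-m}$. Moreover,
\[
|\nu_0(f)|=|c_0f(v_0)|\ge2^{-r}|b_{0i}|.
\]

\emph{Step 4: the other CFs.} There are four cases.
\begin{enumerate}
\item[(a)] Let $1\le k\le r$. Then $f(v_k')=0$, so $\nu_k(f)=-c_kf(v_k)$. At $v_k$ we have $|s|\le2|s_k|$, and hence $|c_ks(1-s/s_k)|\le2|b_k|$. The factors with index above $k$ have modulus at most $3$, and the $k-1$ factors with index below $k$ are $O(1/\Delta)$. Thus $|\nu_k(f)|\lesssim|b_k|\Delta^{1-k}\lesssim\rho\Delta^{1-m}$.
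\item[(b)] Let $k=r+1<N$ and $r\ge1$. Then $|s_k|<|s_r|$, so the last factor of $f(v_k')$ is bounded and $|f(v_k')|\lesssim\Delta^{1-r}$. Also $|\nabla f|\lesssim\Delta^{-r}$. Eqs.~\eqref{eq:piece} and \eqref{eq:omit}, with $d=r+1$, give $|\nu_k(f)|\lesssim\rho\Delta^{1-m}$.
\item[(c)] Let $k=1<N$ and $r=0$. Then $f=s$ and $|s_1|<2B$, so $|\nu_1(f)|\lesssim\rho\Delta^{-m}B$.
\item[(d)] Every remaining CF satisfies Eq.~\eqref{eq:omit} with $d=r+2$. Hence $|\nu_k(f)|\lesssim(|a_k|+|b_k|)\Delta^{-r}\lesssim\rho\Delta^{1-m}$.
\end{enumerate}
Together with Step 3, these bounds give
\[
|b_{0i}|\lesssim\rho\Delta^{1-m}+\rho\Delta^{-m}|b_{0i}|.
\]
Since $\rho\ll\Delta^m$, the last term can be absorbed into the left side.
\end{proof}

\subsection*{B.3 Two Competing Factors without Private Features}

Suppose that CFs $3,\dots,L$ have private features, and let $\nu$ be a system with $\rho=\norm\nu\ll\Delta^2$. By Lemma~\ref{lem:key},
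\begin{equation}\label{eq:private}
|a_k|\lesssim\rho/\Delta^2,\quad |b_k|\lesssim\rho/\Delta,\quad |v_k'-v_k|\le\Delta/4\quad(k\ge3),
\qquad |a_1+a_2|\lesssim\rho/\Delta^2.
\end{equation}
Interchanging CFs 1 and 2 if necessary, choose $j\in A_2\setminus A_1$. Write $s=u_j$, $x=v_{2j}$ and $x'=v_{2j}'$. Let $\mathcal Q$ be the set of polynomials
\[
Q(s)=(1-s/x)(1-\gamma s),\qquad |\gamma|\le K_1/\Delta,
\]
where $K_1\ge4$ is a large constant depending only on $L$. Their coefficients are $O(\Delta^{-2})$, and
\begin{equation}\label{eq:Q}
|Q(s)|\lesssim(|s|+\Delta)^2/\Delta^2,\qquad |\partial_sQ(s)|\lesssim(|s|+\Delta)/\Delta^2.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $\Pi(s)$ be a product of at most $2L$ factors $1-s/y$, with $y$ real and $|y|\ge\Delta/2$. Let $\rho/\Delta^2\le E\ll1$. If $|(\nu_1+\nu_2)(Q\Pi)|\lesssim E$ for all $Q\in\mathcal Q$, then $\max_l|a_l|\lesssim E$.
\end{lemma}

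\begin{proof}
Both points of CF 1 have $s=0$, and $Q(x)=0$. Hence
\[
(\nu_1+\nu_2)(Q\Pi)=a_1+c_2'Q(x')\Pi(x').
\]
If $|x'|\ge\Delta/4$, take $\gamma=1/x'$. This gives $|a_1|\lesssim E$, and Eq.~\eqref{eq:private} bounds the other $a_l$.

Suppose instead that $|x'|<\Delta/4$. Then $g=(1-x'/x)\Pi(x')$ satisfies $g\ge2^{-2L-1}$ and $|g-1|\lesssim|x'|/\Delta$, with a constant depending only on $L$. So some admissible $\gamma$ has $(1-\gamma x')g=1$. For this choice the displayed quantity equals $a_1+a_2+c_2$, whose modulus is at least $1-O(E)$. This contradicts the hypothesis.
\end{proof}

\begin{lemma}\label{lem:frac}
Suppose that $L\ge3$ and that CFs $3,\dots,L$ have private features.
\begin{enumerate}
\item[(i)] The allocation is $(4-4/L)$-stable.
\item[(ii)] If $L=3$, CFs 1 and 2 have no private feature, and $A_1,A_2$ are not nested, then it is $(5/2)$-stable.
\item[(iii)] The conclusion of $2$-stability holds for systems with $|v_{lj}|\lesssim\Delta$ for all $l$ and all $j\ge1$.
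\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $R=\Delta^{2/L}$ and
\[
E=\rho\Delta^{4/L-4}=\rho\Delta^{-2}R^{2-L}=\rho R^2/\Delta^4.
\]
For $k\ge3$ write $y_k=v_{kj}'$. Include the factor $1-s/y_k$ in $\Pi$ if $|y_k|>R$. Include $1-s/v_{kj}$ as well if $|y_k|>R^{1/2}$. The factors belonging to one CF have a product with coefficients $O(1/R)$. Hence $f=Q\Pi$, which has degree at most $2L-2$, satisfies $|\nu(f)|\lesssim E$. By Lemma~\ref{lem:pair}, it suffices to show that $|\nu_k(f)|\lesssim E$ for each $k\ge3$.

If $|y_k|>R^{1/2}$, then $f$ vanishes at both points of CF $k$.

If $R<|y_k|\le R^{1/2}$, then $\nu_k(f)=-c_kf(v_k)$. By Eq.~\eqref{eq:Q}, at $v_k$ we have
\[
|c_kQ(s)(1-s/y_k)|\lesssim|b_k||y_k|/\Delta^2\lesssim\rho R^{1/2}/\Delta^3.
\]
Each of the other $L-3$ CFs contributes $O(R^{-1/2})$ to $\Pi$ at this point. Since $\Delta=R^{L/2}$, we obtain $|\nu_k(f)|\lesssim\rho\Delta^{-3}R^{2-L/2}=E$.

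If $|y_k|\le R$, then $|s|\le2R$ on $[v_k,v_k']$. There $|\Pi|\lesssim1$ and $|\partial_s\Pi|\lesssim1/R$, so $|f|\lesssim R^2/\Delta^2$ and $|\nabla f|\lesssim R/\Delta^2$. Eqs.~\eqref{eq:piece} and \eqref{eq:private} give $|\nu_k(f)|\lesssim\rho R^2/\Delta^4+\rho R/\Delta^3\lesssim E$.

(ii) Choose also $i\in A_1\setminus A_2$. Neither $i$ nor $j$ is private, so both lie in $A_3$. By the symmetry between CFs 1 and 2, we may assume that
\[
\Delta\le R:=|v_{3j}|\le R_1:=|v_{3i}|.
\]
On $[v_3,v_3']$ we have $|u_j|\asymp R$ and $|u_i|\asymp R_1$. On this segment, Eq.~\eqref{eq:Q} shows that $G=Q(u_j)/(u_iu_j)$ satisfies
\[
|G|\lesssim\Delta^{-2},\qquad|\nabla G|\lesssim\Delta^{-2}R_1^{-1}.
\]
For an affine function $g$, put $f=Q(u_j)-u_iu_jg(u)$. The monomial $u_iu_j$ vanishes at the four points of CFs 1 and 2, so $(\nu_1+\nu_2)(Q)=\nu(f)-\nu_3(f)$. On the segment, $f=u_iu_j(G-g)$.

If $R\le\Delta^{1/2}$, let $g$ be the constant $G(v_3')$. Then $|\nu(f)|\lesssim\rho/\Delta^2$ and
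\[
|\nu_3(f)|=|c_3f(v_3)|\lesssim RR_1\,|b_3|\,\Delta^{-2}R_1^{-1}\lesssim\rho\Delta^{-5/2}.
\]
If $R>\Delta^{1/2}$, let $g$ be the affine function of least gradient that agrees with $G$ at $v_3$ and $v_3'$. Its coefficients are $O(\Delta^{-5/2})$, so $|\nu(f)|\lesssim\rho\Delta^{-5/2}$, while $\nu_3(f)=0$. In both cases, apply Lemma~\ref{lem:pair} with $\Pi=1$ and $E=\rho\Delta^{-5/2}$.

(iii) Now $|s|\lesssim\Delta$ on $[v_k,v_k']$ for $k\ge3$. By Eqs.~\eqref{eq:piece}, \eqref{eq:private} and \eqref{eq:Q}, both $\nu(Q)$ and $\nu_k(Q)$ are $O(\rho/\Delta^2)$. Apply Lemma~\ref{lem:pair} with $\Pi=1$.
\end{proof}

\section*{Appendix C}

We reduce the lower bounds to a construction in C.1, carry it out in C.2 and C.3, and prove the main results in C.4. Matching moments by divided differences is a standard device for mixtures \citep{Wu2020}. The additional task here is to keep the prescribed zero pattern in both members of each pair.

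\subsection*{C.1 Hard Pairs}

An allocation has \emph{hard pairs of order} $\kappa$ if, for all $0<\Delta\ll1$ and $0<\tau\ll1$, there are measures $\mu=\sum_lc_l\delta_{z_l}$ and $\mu'=\sum_lc_l'\delta_{z_l'}$ on $\R^p$ with the following properties.
\begin{enumerate}
\item[H1.] All weights are positive and of order $1$, and the total masses agree.
\item[H2.] The points $z_l,z_l'$ are bounded, vanish outside $A_l$, and have entries of modulus $\gtrsim\Delta$ on $A_l$.
\item[H3.] $\max_l|c_l'-c_l|\asymp\tau$ and $\max_l|z_l'-z_l|\lesssim\tau$.
\item[H4.] $\norm{\mu'-\mu}\lesssim\tau\Delta^\kappa$.
\end{enumerate}
In this definition the constants depend on the allocation only.

\begin{lemma}\label{lem:lecam}
Under R1--R3, hard pairs of order $\kappa$ yield $\theta,\theta'\in\Theta_\Delta$ with
\begin{equation}\label{eq:hard}
|\theta'-\theta|\asymp\tau,\qquad H(P_\theta,P_{\theta'})\lesssim\tau\Delta^\kappa,
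\end{equation}
and the allocation has exponent at least $\kappa$.
\end{lemma}

\begin{proof}
After multiplying $\Delta$ by a constant in the construction, the entries in H2 have modulus at least $\Delta$. Fix $\xi_0=(y_0,x_0)\in\mathcal D$. Define $\theta$ by
\[
\sigma_l=1,\qquad\beta_l=-z_l,\qquad\alpha_l=y_0+z_l\cdot x_0-\log c_l,
\]
and define $\theta'$ likewise. Both lie in $\Theta_\Delta$ by R1. Since $\lambda_l(\xi_0)=c_l$, H1 and H3 show that some winning probability at $\xi_0$ changes by $\gtrsim\tau$, and that $|\theta'-\theta|\asymp\tau$. Also,
\[
\mu_{\theta'}-\mu_\theta=\e^{-u\cdot\xi_0}\{\delta_1\otimes(\mu'-\mu)\}.
\]
So Lemma~\ref{lem:mom}(ii), Lemma~\ref{lem:lik} and H4 give the Hellinger bound.

Take $\tau$ to be a small constant multiple of $r_n(\kappa)$. Then $\TV(P_\theta^n,P_{\theta'}^n)\lesssim\sqrt n\,H(P_\theta,P_{\theta'})$ is at most $1/2$. By Le Cam's two-point argument, every estimator has risk $\gtrsim\tau$ at one of the two parameters.
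\end{proof}

\subsection*{C.2 Integer Orders}

\begin{lemma}\label{lem:radial}
Under the hypothesis of Theorem~\ref{thm:middle}(ii), there are hard pairs of order $d+1$, where $d=\lceil(m-1)/b\rceil$.
\end{lemma}

\begin{proof}
Label the chosen CFs $1,\dots,m$. Give every other CF weight $1$ and entries $\Delta$ on its features, in both measures. If feature $j$ is used by a chosen CF, put
\[
P_j(s)=\prod_{k\le m:\ j\notin A_k}(s-k),
\]
and otherwise put $P_j=0$. Then $P_j$ has degree at most $b$. For $l\le m$, the integer $P_j(l)$ is nonzero exactly when $j\in A_l$. Define
\[
\zeta_l=\Delta\bigl(P_1(l),\dots,P_p(l)\bigr),\qquad
\omega_l=(-1)^l\binom{m-1}{l-1},\qquad r=1+\tau,
\]
and
\[
\nu=\sum_{l=1}^m\omega_l\bigl(\delta_{\zeta_l}-r^{-d}\delta_{r\zeta_l}\bigr).
\]
The $l$th summand has one positive and one negative atom. Assign the first to CF $l$ in $\mu'$, and the second, with its sign reversed, to CF $l$ in $\mu$. Then $\mu'-\mu=\nu$.

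For a monomial $f$ of degree $k$,
\[
\nu(f)=(1-r^{k-d})\Delta^k\sum_{l=1}^m\omega_lf\bigl(P_1(l),\dots,P_p(l)\bigr).
\]
The sum is an $(m-1)$th finite difference of a polynomial of degree at most $kb$. It vanishes for $k\le d-1$, because $(d-1)b\le m-2$. The first factor vanishes for $k=d$, and it is $O(\tau)$ for $d<k\le2L-1$. This proves H4 and the equality of total masses. The remaining properties are immediate.
\end{proof}

\subsection*{C.3 Fractional Orders}

The \emph{carrier} of a feature is the set of CFs that contain it. Features with the same carrier will receive identical values. A monomial then reduces to one of the same degree in one feature per carrier, so it suffices to treat one feature for each carrier. A feature carried by all CFs receives the constant value $\Delta$, which does not affect H1--H4.

We first construct a pair on one or two \emph{core} features and then append the others. For a set $I$ of CFs, let $c_I=\sum_{l\in I}c_l$ and $\bar\mu_I=c_I^{-1}\sum_{l\in I}c_l\delta_{z_l}$, and define $c_I'$ and $\bar\mu_I'$ likewise.

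\begin{lemma}\label{lem:pad}
Let $\mu,\mu'$ satisfy H1--H4 on the core features, and put $\rho=\tau\Delta^\kappa$. Suppose that each member $I$ of a family of disjoint sets of CFs satisfies
\begin{equation}\label{eq:pad}
|c_I'-c_I|\lesssim\rho/\Delta^2,\qquad\norm{\bar\mu_I'-\bar\mu_I}\lesssim\rho/\Delta.
\end{equation}
Then features with these carriers can be appended while preserving H1--H4.
\end{lemma}

\begin{proof}
Put $g_I=c_I/c_I'$. On the CFs in $I$, give the new feature $s_I$ the value $\Delta$ in $\mu$ and the value $g_I\Delta$ in $\mu'$. Properties H1--H3 persist. A monomial containing two different new features vanishes at every point, since their carriers are disjoint. For a core monomial $f$ and $k\ge1$,
\[
(\mu'-\mu)(s_I^kf)=\Delta^kc_I\bigl\{g_I^{k-1}\bar\mu_I'(f)-\bar\mu_I(f)\bigr\}.
\]
The term in braces is $O(\rho/\Delta)$ for $k=1$ and $O(\rho/\Delta^2)$ for $k\ge2$.
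\end{proof}

For $I=\{k\}$, the second condition in Eq.~\eqref{eq:pad} holds whenever $|z_k'-z_k|\lesssim\rho/\Delta$. Below, $\nu=\mu'-\mu$, and $\nu_l$ is its part from CF $l$.

\begin{lemma}\label{lem:nested}
Let $L\ge3$. Suppose that every carrier is $\{1,\dots,L\}$, $\{2,\dots,L\}$ or $\{k\}$ with $k\ge3$. When $L=3$, the carrier $\{1,2\}$ is also allowed. Then there are hard pairs of order $4-4/L$.
\end{lemma}

\begin{proof}
Since $A_1\ne A_2$, the carrier $\{2,\dots,L\}$ occurs. We take it as the core. Put
\[
S=\Delta^{1/L},\qquad R=S^2,\qquad\rho=\tau\Delta^{4-4/L}=\tau\Delta^2R^{L-2},\qquad h=\rho/\Delta.
\]
Consider the $L+2$ nodes
\[
0;\qquad\Delta,\ (1+\tau)\Delta;\qquad R,\ 2R,\ \dots,\ (L-3)R;\qquad S,\ S+h,
\]
where the third group is empty if $L=3$. For small $\Delta$ they are in increasing order, with $\Delta\ll R\ll S$ and $h\ll S$. Define
\[
\nu=\sum_x\omega_x\delta_x,\qquad\omega_x=\frac{\rho}{\prod_{y\ne x}(x-y)},
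\]
with $x$ and $y$ running over the nodes. Then $\nu(f)$ is $\rho$ times a divided difference of $f$ of order $L+1$. Hence $\nu(1)=0$ and $\norm\nu\lesssim\rho$. The weights alternate in sign, and
\begin{align*}
|\omega_0|&\asymp\frac{\rho}{\Delta^2R^{L-3}S^2}=\tau,&
|\omega_\Delta|,\ |\omega_{(1+\tau)\Delta}|&\asymp\frac{\rho}{\tau\Delta^2R^{L-3}S^2}=1,\\
|\omega_{kR}|&\asymp\frac{\rho}{R^{L-1}S^2}=\frac{\rho}{\Delta^2},&
|\omega_S|,\ |\omega_{S+h}|&\asymp\frac{\rho}{hS^L}=1.
\end{align*}
If $P$ is the monic polynomial whose roots are the first $L$ nodes, the mean value theorem gives
\begin{equation}\label{eq:top}
|\omega_S+\omega_{S+h}|=\frac\rho h\Bigl|\frac1{P(S+h)}-\frac1{P(S)}\Bigr|
\lesssim\frac{\rho}{S^{L+1}}=\frac{\rho}{\Delta S}\le\frac\rho{\Delta^2}.
\end{equation}

Place both points of CF 1 at $0$, and both points of CF $k$ at $(k-2)R$ for $3\le k<L$. Give each of these CFs the weights $c=1$ and $c'=1+\omega_x$, where $x$ is its node. Give CF 2 the nodes $\Delta$ and $(1+\tau)\Delta$, and give CF $L$ the nodes $S$ and $S+h$. For each of these two CFs, the positive atom goes to $\mu'$, and the negative atom, with its sign reversed, goes to $\mu$. Then $\mu'-\mu=\nu$. Properties H1--H4 hold on the core; the bound $|c_2'-c_2|\lesssim\tau$ follows from $\nu(1)=0$.

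The estimates above give Eq.~\eqref{eq:pad} for each $I=\{k\}$ with $k\ge3$. Finally, let $L=3$ and $I=\{1,2\}$. The first condition holds by Eq.~\eqref{eq:top} and $\nu(1)=0$. For a nonconstant monomial $f$,
\[
|(\nu_1+\nu_2)(f)|\le|\nu(f)|+|\nu_3(f)|\lesssim\rho+\frac{\rho}{\Delta S}\,S+h\lesssim\frac\rho\Delta.
\]
Since $f=O(\Delta)$ at the points of CFs 1 and 2, normalising the two measures adds only $O(\Delta|c_I'-c_I|)=O(\rho/\Delta)$. So the second condition holds too, and Lemma~\ref{lem:pad} applies.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $L=3$. Suppose that CFs 1 and 2 have no private feature and that $A_1,A_2$ are not nested. Then there are hard pairs of order $5/2$.
\end{lemma}

\begin{proof}
The carriers $\{1,3\}$ and $\{2,3\}$ both occur. We take them as the core features $s_1$ and $s_2$. Put
\[
R=\Delta^{1/2},\quad\rho=\tau\Delta^{5/2},\quad h=\rho/\Delta,\quad
r=\frac{\Delta^2+2Rh+h^2}{(\Delta+h)^2},\quad\Delta_*=r(\Delta+h).
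\]
Then $r-1=2h(R-\Delta)/(\Delta+h)^2\asymp\tau$. Listing the CFs in order, define
\begin{align*}
\mu&=\delta_{(\Delta,0)}+r^{-1}\delta_{(0,\Delta_*)}+\delta_{(R+h,R)},\\
\mu'&=r^{-1}\delta_{(\Delta_*,0)}+\delta_{(0,\Delta)}+\delta_{(R,R+h)}.
\end{align*}
Exchanging $s_1$ and $s_2$ exchanges the two measures, so $\nu(1)=\nu(s_1s_2)=0$. Further,
\[
\nu(s_1)=\Delta_*/r-\Delta-h=0,\qquad\nu(s_1^2)=r(\Delta+h)^2-\Delta^2-2Rh-h^2=0,
\]
and the same holds for $s_2$. For a monomial of degree at least $3$, CFs 1 and 2 contribute $O(\tau\Delta^3)$, and CF 3 contributes $O(hR^2)=O(\rho)$. So H1--H4 hold on the core.

The other possible carriers are $\{1,2,3\}$, $\{3\}$ and $\{1,2\}$. For the last two, $c_I'=c_I$. Also, $\nu_3(f)$ and $(\nu_1+\nu_2)(f)=\nu(f)-\nu_3(f)$ are $O(h)$ for every monomial $f$ of degree at most $5$. Hence Eq.~\eqref{eq:pad} holds, and Lemma~\ref{lem:pad} applies.
\end{proof}

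\subsection*{C.4 Proofs of the Main Results}

Stability gives upper bounds through Lemma~\ref{lem:reduce}, and hard pairs give lower bounds through Lemma~\ref{lem:lecam}. We begin with Theorem~\ref{thm:middle}, which the other proofs use.

\begin{proof}[Proof of Theorem~\ref{thm:middle}]
(i) Lemma~\ref{lem:key} bounds all the $a_l$ except possibly one. The identity $\sum_la_l=\nu(1)$ bounds the last, so the allocation is $(q+1)$-stable.

(ii) The lower bound follows from Lemma~\ref{lem:radial}. For the equality, fix $l$ and cover the other $L-1$ CFs by $\lceil(L-1)/b\rceil$ sets of size $b$ that avoid $l$. The features omitted by exactly these sets form a key of CF $l$, so (i) applies.

(iii) Combine Lemma~\ref{lem:frac}(i) with Lemma~\ref{lem:nested}.

(iv) The systems in the proof of Lemma~\ref{lem:reduce} have the points $v_l$ of the true parameter. They satisfy $|v_{lj}|\le MK\Delta$ for $j\ge1$, so that proof applies with Lemma~\ref{lem:frac}(iii).
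\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extreme}]
Lemma~\ref{lem:general} gives the upper bound $L$. Any two CFs satisfy the hypothesis of Theorem~\ref{thm:middle}(ii) with $m=2$ and $b=1$, which gives the lower bound $2$. If no feature is omitted by more than one CF, take $m=L$ and $b=1$ instead. If at most one CF lacks a private feature, apply Theorem~\ref{thm:middle}(i) with $q=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The first row follows from Theorem~\ref{thm:extreme}. So does the last, because a feature that is not private is omitted by at most one of the three CFs.

Otherwise, label the CFs so that only CF 3 has a private feature. If $A_1$ and $A_2$ are not nested, use Lemmas~\ref{lem:frac}(ii) and \ref{lem:cross}. If they are nested, label them so that $A_1\subset A_2$. The possible carriers are then $\{1,2,3\}$, $\{2,3\}$, $\{3\}$ and $\{1,2\}$. Lemmas~\ref{lem:frac}(i) and \ref{lem:nested} give the exponent $4-4/3=8/3$.
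\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:info}]
The Hellinger bound follows from Lemmas~\ref{lem:lik} and \ref{lem:mle}. Now let the allocation be $\kappa$-stable, as it always is for $\kappa=L$. For $\theta\in\Theta_\Delta$ and $\theta'\in\Theta$, Eq.~\eqref{eq:inverse} and Lemma~\ref{lem:lik} give
\[
\Delta^\kappa|\theta'-\theta|\lesssim\TV(P_\theta,P_{\theta'})
=\E_\theta(1-\e^{\ell_{\theta'}-\ell_\theta})_+
\le\{\E_\theta(\ell_{\theta'}-\ell_\theta)^2\}^{1/2}.
\]
This proves identifiability. Replace $M$ by $M+1$, so that $\theta$ is an interior point, and let $\theta'\to\theta$ along a unit vector $\omega$. Since $|\ell_{\theta'}-\ell_\theta|\lesssim F|\theta'-\theta|$, dominated convergence gives $\omega^\top\mathcal I(\theta)\omega\gtrsim\Delta^{2\kappa}$.

Whenever the theorems determine the exponent $\kappa$, their proofs supply both $\kappa$-stability and hard pairs of order $\kappa$. Fix $\Delta$ and let $\tau\to0$ in Eq.~\eqref{eq:hard}. Along a subsequence, $\theta$ and $\theta'$ converge to some $\theta_0\in\Theta_\Delta$, and $(\theta'-\theta)/|\theta'-\theta|$ converges to a unit vector $\omega$. The density is continuously differentiable in the parameter, so Fatou's lemma yields
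\[
\omega^\top\mathcal I(\theta_0)\omega\lesssim\liminf\frac{H(P_\theta,P_{\theta'})^2}{|\theta'-\theta|^2}\lesssim\Delta^{2\kappa}.\qedhere
\]
\end{proof}

\end{document}
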